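# The price of conditioning on one set when controlling selection bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria recover the odds ratio (OR) from selection-biased data by stratifying on a valid set of variables **Z**. We ask how much precision this loses when the best **Z** is chosen with full knowledge of the distribution. The benchmark is the efficient estimator based on all variables eligible for **Z**. We treat the marginal OR in graphs where stratification is both possible and needed. Variables are categorical, may be unobservable, and may have levels that are never selected.

The answer is a dichotomy that can be decided in polynomial time. If the graph is *serial*, the worst variance ratio at OR = 1 is exactly the number $m$ of minimal valid sets. For $m\ge2$ and any OR, it is $m\sqrt{\max(OR,1/OR)}$ to within a factor of 8. Every other graph admits a distribution under which no valid set carries any information, although the OR can be estimated as precisely as from a balanced sample without selection. For serial graphs we also give an exact test that uses all minimal valid sets at once.

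## 1 INTRODUCTION

When a sample is drawn preferentially, the odds ratio between a treatment $X$ and an outcome $Y$ is often still within reach. Bareinboim and Pearl (2012) and Chen and Pearl (2013) showed how to find a set $\mathbf Z$ with
$$OR(Y,X)=OR(Y,X\mid \mathbf Z,S=1),$$
where $S=1$ marks the selected units. Many sets may qualify, and Chen and Pearl suggest one of minimum cardinality for the sake of power. This leaves open whether any choice of $\mathbf Z$ comes close to the power available in the data.

Consider the graph
$$X\to Y,\qquad B_1\leftarrow Y\to B_2,\qquad X\to S,\qquad B_1\to S\leftarrow B_2. \tag{1}$$
Its only valid set is $\{B_1,B_2\}$. Suppose that all variables are binary, that every combination of $X,Y,B_1,B_2$ occurs in the population, and that a unit is selected exactly when $X=B_1+B_2 \pmod 2$. Then $X$ is constant in each stratum, so no stratum has an odds ratio. Yet if $o(b_1,b_2)$ denotes the odds of $Y=1$ in a stratum, the factorization of the graph gives
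$$OR(Y,X)=\sqrt{\frac{o(0,1)\,o(1,0)}{o(0,0)\,o(1,1)}}.$$

This paper determines which graphs allow such a total failure of stratification. It also shows that there is no intermediate case. In all remaining graphs, the loss is bounded in terms of the OR and the number of minimal valid sets, and at OR = 1 we find the exact constant.

Throughout, $G$ is a directed acyclic graph (DAG) with a sink $S$ and an edge $X\to Y$ between observable nodes. We write $\mathrm{An}(W)$ for the ancestors of $W$, including $W$, and assume $Y\in\mathrm{An}(S)$. Variables have finitely many levels, which are not fixed in advance. Among selected units, $X$ and $Y$ each take exactly the values 0 and 1. Any variable, including $X$ and $Y$, may have further levels that are never selected. Our upper and lower bounds both use this convention.

## 2 BACKGROUND

We first recall the objects of the recovery criterion and then review related results.

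### 2.1 The Odds Ratio and Resilient Paths

We assume that the four population probabilities $p_{xy}=P(X=x,Y=y)$, for $x,y\in\{0,1\}$, are positive. The target is
$$\theta=\log OR(Y,X)=\log\frac{p_{11}p_{00}}{p_{10}p_{01}}.$$

For this target, Chen and Pearl (2013) identify three obstacles to recovery, called *resilient paths*:

1. A path from $Y$ to $S$ that has $X$ as a collider and is open given $X$.
2. A path from $X$ to $S$ that has $Y$ as a collider and is open given $Y$.
3. An open path from $X$ to $Y$ with a non-collider that has an open path to $S$.

A node is *resilient* if such a path exists with that node in place of $S$. Their criterion applies to graphs without resilient paths, and it draws $\mathbf Z$ from the observable, non-resilient ancestors of $S$.

### 2.2 Previous Work

Robinson and Jewell (1991) showed that adding covariates to a logistic regression does not improve precision. Didelez et al. (2010) accordingly discuss reducing the conditioning set under outcome-dependent sampling. They also estimate the OR by fitting log-linear models to a moral graph, which is the kind of estimator we use as a benchmark.

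The closest results on efficiency concern adjustment for confounding. There the graph determines an optimal set when all variables are observed (Henckel et al., 2022; Rotnitzky and Smucler, 2020). Rotnitzky and Smucler also decide when that set is fully efficient. For optimal sets with hidden variables, see Runge (2021), Smucler et al. (2022) and arXiv:2612.33308. These results do not cover the OR under selection. We know of no earlier determination of the worst-case loss in that setting.

Selection is known to produce hierarchical log-linear models (Lauritzen, 1999; Armen and Evans, 2018), and Carey et al. (2025) develop a graphical representation that retains this structure. When all levels are known and can be selected, a DAG may impose further constraints that help recovery (Evans and Didelez, 2015). Under our convention on levels those constraints are absent, as Lemma 2 shows.

## 3 A CRITERION FOR BOUNDED LOSS

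We describe the distributions of the selected data, define the loss, and state the dichotomy.

### 3.1 The Drainage Hypergraph

Let $K_0$ be the set of nodes other than $X,Y$ that have a directed path to $Y$ avoiding $X$. Put $K=K_0$ if $K_0\cap \mathrm{An}(X)=\emptyset$, and $K=\mathrm{An}(Y)\setminus\{X,Y\}$ otherwise.

**Lemma 1.** *Every node of $K$ is resilient. If $G$ has no resilient paths, then no node of $K$ has a child in $\mathrm{An}(S)\setminus\mathrm{An}(Y)$.*

*Proof.* In the Appendix. □

From now on $G$ has no resilient paths. We use this only through the conclusion of Lemma 1. The next object plays the role of Chen and Pearl's drainage graph, but it also records which variables can interact.

**Definition 1.** *(Drainage Hypergraph)*
Let $D$ be the subgraph of $G$ induced by $\mathrm{An}(S)\setminus K$, with $X\to Y$ deleted. Let $V$ be its observable nodes other than $S$. The *family* of a node consists of the node and its parents in $D$.

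Partition the families into *classes* by the transitive closure of sharing an unobservable node. Each class gives a *hyperedge*, consisting of the nodes of $V$ in its families. Hyperedges of different classes count as different. Let $H$ be the graph on $V$ in which two nodes are adjacent when they share a hyperedge.

A set $\mathbf Z\subseteq V\setminus\{X,Y\}$ is *valid* if it separates $X$ from $Y$ in $H$. It is *minimal* if no proper subset is valid.

When all variables are observable, the hyperedges are simply the families with $S$ removed.

**Lemma 2.** *(a) The laws $Q=P(V\mid S=1)$ that arise from populations compatible with $G$ and with log odds ratio $\theta$ are exactly those of the form*
$$Q(v)\ \propto\ e^{\theta xy}\prod_E\psi_E(v_E),\qquad \psi_E\ge0, \tag{2}$$
*where $E$ ranges over the hyperedges.*

*(b) A set $\mathbf Z\subseteq V\setminus\{X,Y\}$ is valid if and only if, for every law (2), each stratum of $\mathbf Z$ with four positive cells has odds ratio $e^\theta$.*

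*Proof.* In the Appendix. □

We write $\mathcal M_\theta$ for the set of laws (2). All later results use the following assumption.

**Assumption 1.** $G$ has no resilient paths, some set is valid, and the empty set is not valid.

### 3.2 Information

Let $\mathcal F$ be the space of functions $\sum_E f_E(v_E)$. On a fixed support, (2) is a finite exponential family with statistic $XY$ for $\theta$ and nuisance statistics $\mathcal F$. The efficient information for $\theta$ is therefore
$$I^*=\min_{f\in\mathcal F}\ \mathbb E_Q(XY-f)^2 .$$
When $I^*>0$, maximum likelihood based on $n$ observations of $V$ attains the asymptotic variance bound $1/(nI^*)$.

The estimand $OR(Y,X\mid\mathbf Z,S=1)$ uses only the fact that the strata share one odds ratio. With the strata weighted optimally, its information is
$$I(\mathbf Z)=\min_{f,g}\ \mathbb E_Q\big(XY-f(X,\mathbf Z)-g(Y,\mathbf Z)\big)^2=\sum_{\mathbf z}\Big(\sum_{x,y}\frac1{Q(x,y,\mathbf z)}\Big)^{-1}. \tag{3}$$
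A stratum with an empty cell contributes zero.

**Lemma 3.** *(a) If $\mathbf Z\subseteq\mathbf Z'$ are valid, then $I(\mathbf Z')\le I(\mathbf Z)\le I^*$.*

*(b) The law $Q$ determines $\theta$ if and only if $I^*>0$.*

*(c) For every $\theta$, each minimal valid set is, under some $Q\in\mathcal M_\theta$, the only minimal valid set with positive information.*

*Proof.* In the Appendix. □

By part (c), when there are several minimal valid sets, no choice based on the graph alone is safe. This includes the choice of minimum cardinality. We therefore let the best set be chosen with knowledge of $Q$.

**Definition 2.** *(Price of Conditioning)*
The *price* of $G$ at $\theta$ is
$$\pi_\theta(G)=\sup_Q\ \frac{I^*}{\max_{\mathbf Z\text{ valid}}I(\mathbf Z)}.$$
The supremum is over the $Q\in\mathcal M_\theta$ that are *positive*, meaning that every combination of the selected levels has positive probability.

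Thus the price is the worst factor by which stratification inflates the required sample size.

### 3.3 The Dichotomy

**Definition 3.** *(Serial Graph)*
$G$ is *serial* if there are hyperedges $E_0,\dots,E_r$ with $X\in E_0$ and $Y\in E_r$ such that each $E_{j-1}\cap E_j$ contains a valid set.

The minimal valid sets of a serial graph lie in a single sequence $\mathbf Z_1,\dots,\mathbf Z_m$ running from $X$ to $Y$ (Lemma 4). We put $\mathbf Z_0=\{X\}$ and $\mathbf Z_{m+1}=\{Y\}$.

**Theorem 1.** *Let $G$ satisfy Assumption 1 and be serial, with $m$ minimal valid sets. Every $Q\in\mathcal M_\theta$ satisfies*
$$I^*\le e^{|\theta|/2}\sum_{i=1}^m I(\mathbf Z_i). \tag{4}$$
*At $\theta=0$,*
$$I^*=\sum_{i=1}^m\mathbb E\Big[\mathrm{Var}\big(\mathbb E[X\mid\mathbf Z_{i-1}]\,\big|\,\mathbf Z_i\big)\ \mathrm{Var}(Y\mid\mathbf Z_i)\Big]. \tag{5}$$
*Moreover,*
$$\max\Big\{m,\ \frac{m-1}{4}\,e^{|\theta|/2}\Big\}\ \le\ \pi_\theta(G)\ \le\ m\,e^{|\theta|/2}.$$
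*In particular $\pi_0(G)=m$. If $m=1$, then $\pi_\theta(G)=1$ for every $\theta$.*

*Proof.* In the Appendix. □

**Theorem 2.** *Let $G$ satisfy Assumption 1 and not be serial. For every $\theta$ there is a $Q\in\mathcal M_\theta$ with*
$$I(\mathbf Z)=0\ \text{ for every valid }\mathbf Z,\qquad I^*=\frac1{16\cosh^2(\theta/4)}.$$
*Moreover, $\pi_\theta(G)=\infty$.*

*Proof.* In the Appendix. □

This value of $I^*$ is the information in an ordinary $2\times2$ table with uniform margins and log odds ratio $\theta$. Combining both theorems with Lemma 3(b) gives a statement about identification.

**Corollary 1.** *Under Assumption 1, $G$ is serial if and only if every law $Q$ that determines the OR has a stratum with four positive cells for some valid set.*

Consider first a single drain, consisting of $X\to Y$ and
$$X\to A_1\to\cdots\to A_k\to S\leftarrow B_l\leftarrow\cdots\leftarrow B_1\leftarrow Y,$$
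with all variables observable. The hyperedges form a path, and each intermediate variable is a valid set. The graph is serial, and its price at OR = 1 is $k+l$.

Next consider graph (1). Its hyperedges other than singletons are $\{X,B_1,B_2\}$, $\{B_1,Y\}$ and $\{B_2,Y\}$. No two of them share a valid set, so the price is infinite. Adding $B_1\to B_2$ creates the hyperedge $\{B_1,B_2,Y\}$, and the price drops to 1.

The dichotomy fails for general log-linear models. Take the hyperedges $\{X,U_k\}$ and $\{U_k,Y\}$ for $k=1,2$, which are not serial. If $I(\{U_1,U_2\})=0$, then for one $k$ every level of $U_k$ fixes $X$ or $Y$, so $I^*=0$ as well. Our proof of Theorem 2 therefore has to use that the hyperedges come from a DAG with one selection node.

## 4 ALGORITHMS

We now show how to check the criterion, and how to avoid choosing a set when it holds.

### 4.1 Serial Graphs

The hyperedges can be built in linear time. Suppose that there are $k$ of them, with total size $s$. For each pair, one graph search decides whether their intersection, with $X$ and $Y$ removed, is valid. Link the pair if so. Then $G$ is serial exactly when these links connect a hyperedge containing $X$ to one containing $Y$. This takes $O(k^2s)$ time.

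By the proof of Lemma 4, shrinking each intersection along the connection to a minimal valid set lists all of $\mathbf Z_1,\dots,\mathbf Z_m$.

### 4.2 An Exact Test

Given $n$ independent selected units, let $T$ count those with $X=Y=1$. Let $N$ consist of the $m+1$ contingency tables of $\mathbf Z_i\cup\mathbf Z_{i+1}$. Define a *shuffle* as follows.

1. For $i=1,\dots,m$ in turn, permute the current $X$-values uniformly within each stratum of $\mathbf Z_i$.
2. Recompute $T$.

For $m=1$ this gives the exact stratified test of Birch (1964).

**Theorem 3.** *Let $G$ satisfy Assumption 1 and be serial.*

*(a) At $\theta=0$, the shuffle samples exactly from the law of $T$ given $N$.*

*(b) For every $\theta$, the law of $T$ given $N$ is that of a sum of independent Bernoulli variables. If its variance is $v>0$, its distribution function is within $C/\sqrt v$ of the matching normal one, where $C$ is an absolute constant.*

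*(c) Over positive laws with fixed levels, the randomized test of $\theta=0$ based on $T$ given $N$ is uniformly most powerful unbiased among tests using $X,Y,\mathbf Z_1,\dots,\mathbf Z_m$. In particular, it is at least as powerful as the randomized exact stratified test on any $\mathbf Z_i$.*

*Proof.* In the Appendix. □

Part (b) places no condition on the number or the sizes of the strata. It is known for a single table (see Kou and Ying, 1996), and our proof follows the method of Borcea et al. (2009). Parts (a) and (c) are applications of standard conditional inference.

## 5 CONCLUSION

Under our assumptions, stratifying on the best valid set either loses a bounded factor, equal at OR = 1 to the number of minimal valid sets, or can lose everything. A polynomial-time test tells the two cases apart. We have not treated covariate-specific odds ratios, benchmarks that use variables outside $V$, or models in which all levels are known to be selectable.

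## Appendix

Both $I^*$ and $I(\mathbf Z)$ are minima of nonnegative linear functionals of $Q$. They therefore extend to unnormalized measures, and they are monotone, homogeneous and superadditive. We write
$$\sigma=(-1)^{X+Y},\qquad w=e^{\theta\sigma/4}.$$
The function $XY-\sigma/4$ is affine in $X$ and $Y$, so it lies in $\mathcal F$. Hence multiplying by $w$ and normalizing maps $\mathcal M_0$ onto $\mathcal M_\theta$.

**Laws with zeros.** Every $Q\in\mathcal M_\theta$ with $I^*>0$ satisfies
$$\pi_\theta(G)\ge I^*/\max_{\mathbf Z}I(\mathbf Z). \tag{6}$$
To see this, add $\delta>0$ to each $\psi_E$. The resulting laws $Q_\delta$ are positive, converge to $Q$, and satisfy $Q_\delta\ge(1-o(1))Q$. Monotonicity gives $\liminf I^*(Q_\delta)\ge I^*(Q)$. Using the minimizer for $Q$ in (3) gives $\limsup I(\mathbf Z;Q_\delta)\le I(\mathbf Z;Q)$.

**Minimal valid sets.** For a minimal valid $\mathbf Z$, let $L(\mathbf Z)$ and $R(\mathbf Z)$ be the components of $X$ and $Y$ in $H-\mathbf Z$. Each has neighborhood exactly $\mathbf Z$, and no hyperedge meets both. For each $Z\in\mathbf Z$, the set $L(\mathbf Z)\cup\{Z\}\cup R(\mathbf Z)$ contains a path from $X$ to $Y$. This gives:

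**(F1)** Every valid set contains $\mathbf Z$ or meets $L(\mathbf Z)\cup R(\mathbf Z)$.

We use the usual order on minimal separators (Escalante, 1972): $\mathbf Z\le\mathbf Z'$ if $\mathbf Z'$ misses $L(\mathbf Z)$, that is, if $L(\mathbf Z)\subseteq L(\mathbf Z')$. In that case $\mathbf Z\subseteq L(\mathbf Z')\cup\mathbf Z'$, so $\mathbf Z$ misses $R(\mathbf Z')$. The converse holds by symmetry. With minimality, this gives:

**(F2)** If $\mathbf Z<\mathbf Z'$, then $\emptyset\ne\mathbf Z\setminus\mathbf Z'\subseteq L(\mathbf Z')$ and $\emptyset\ne\mathbf Z'\setminus\mathbf Z\subseteq R(\mathbf Z)$.

### Lemma 1

*Proof.* Suppose $W\in K$ has a child in $\mathrm{An}(S)\setminus\mathrm{An}(Y)$. Then there is a path $W\to\cdots\to S$ that meets $\mathrm{An}(Y)$ only at $W$. If $W\in K_0$, the path $X\to Y\leftarrow\cdots\leftarrow W\to\cdots\to S$ is of Type 2.

Otherwise $W\in\mathrm{An}(X)$, and $K_0\cap\mathrm{An}(X)$ is nonempty. Its last node $U$ in a topological order gives a path $p: X\leftarrow\cdots\leftarrow U\to\cdots\to Y$. Follow a directed path from $W$ to $X$ until it first meets $p$. If they meet at $X$, we obtain a path of Type 1. If they meet earlier, $p$ is of Type 3.

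The same paths, stopped at $W$, show that any $W\in K$ is resilient. In Type 3 the second path may then have length zero. □

We record three facts about $D$. First, $Y$ has no parents in $D$. Second, all parents of $K\cup\{Y\}$ lie in $K\cup\{X\}$, so every node of $D$ other than $X$ and $S$ has a child in $D$. Third, by Lemma 1 and the definition of $K$, no node of $D$ other than $X$ and $Y$ has a parent in $K$.

### Lemma 2

*Proof.* (a) Factorize $P$ on $\mathrm{An}(S)$ and sum over $K$. If $K_0\cap\mathrm{An}(X)=\emptyset$, this turns the factors of $K\cup\{Y\}$ into $P(y\mid x)$. Otherwise it turns the factors of $\mathrm{An}(Y)$ into $P(x,y)$. No other factor involves $K$. On $\{0,1\}^2$, either expression equals $e^{\theta xy}\alpha(x)\beta(y)$. Setting $S=1$ and summing over the unobservable nodes, class by class, gives (2).

Conversely, take a law (2). We first distribute each $\psi_E$ over the families of its class. A class without unobservable nodes is a single family, which receives $\psi_E$. In any other class, let each unobservable node take values in the set of configurations of $E$. Each family requires its unobservable members to agree with one another and with its observable members. One family also contributes $\psi_E$, evaluated at an unobservable member. The families are linked through unobservable nodes, so all these nodes must equal $v_E$, and summing them out returns $\psi_E(v_E)$.

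We now have a nonnegative function $\phi_W$ on each family. Multiply $\phi_Y$ by $e^{\theta xy}$. Scale each $\phi_W$ by a constant so that its sum over the values of $W$ is always at most 1, and use it as the conditional probability of $W$. For $W\neq S$, assign the remaining probability to a new level $\bot$, and let $W=\bot$ whenever a parent in $G$ is $\bot$. Select with probability $\phi_S$ if no parent of $S$ is $\bot$, and never otherwise. Make all nodes outside $D$ constant.

The level $\bot$ propagates to a parent of $S$, so no selected unit has it. The selected law is thus $Q$. The population has $p_{xy}\propto P(X=x)\beta(y)e^{\theta xy}$ for some $\beta$. These probabilities are positive because both values of $X$ and of $Y$ occur under $Q$.

(b) If $\mathbf Z$ is valid, summing (2) gives $Q(x,y,\mathbf z)=e^{\theta xy}a(x,\mathbf z)b(y,\mathbf z)$. Otherwise, take a path from $X$ to $Y$ in $H-\mathbf Z$. Make its nodes binary and all other nodes constant. Give each edge of the path weight 2 for agreement and 1 for disagreement. This law lies in $\mathcal M_0$, but its only stratum has odds ratio greater than 1. □

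### Lemma 3

*Proof.* (a) The first inequality is immediate from (3). For the second, let $L$ be the component of $X$ in $H-\mathbf Z$. Given $(X,Y,\mathbf Z)$, the law of $L$ does not depend on $Y$, and the law of $V\setminus L$ does not depend on $X$. Each hyperedge lies in $L\cup\mathbf Z$ or in $V\setminus L$. So for $f\in\mathcal F$, the function $\mathbb E[f\mid X,Y,\mathbf Z]$ has the form $f_1(X,\mathbf Z)+f_2(Y,\mathbf Z)$. Jensen's inequality gives $I(\mathbf Z)\le I^*$.

(b) If $Q$ has two representations (2) with different $\theta$, taking logarithms shows that $XY$ agrees with some $f\in\mathcal F$ on the support. Hence $I^*=0$. Conversely, if $XY=f$ on the support, then $Q=Qe^{\delta(XY-f)}\in\mathcal M_{\theta+\delta}$ for every $\delta$.

(c) Give $(X,Y)$ a law proportional to $w$. Let $L(\mathbf Z)$ consist of copies of $X$ and $R(\mathbf Z)$ of copies of $Y$, and make all other nodes constant. Equalities along edges of $H$ enforce this, so the law lies in $\mathcal M_\theta$. Clearly $I(\mathbf Z)>0$. By (F1), every other minimal valid set determines $X$ or $Y$. □

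### Theorem 1

**Lemma 4.** *If $G$ is serial, its minimal valid sets form a chain $\mathbf Z_1<\dots<\mathbf Z_m$, and $\mathbf Z_i\cup\mathbf Z_{i+1}$ lies in a hyperedge for $0\le i\le m$.*

*Proof.* Choose minimal valid sets $T_j\subseteq E_{j-1}\cap E_j$, and put $T_0=\{X\}$ and $T_{r+1}=\{Y\}$. Then $T_j\cup T_{j+1}\subseteq E_j$.

Suppose a minimal valid $\mathbf Z$ differs from every $T_j$. If $T_j$ meets $L(\mathbf Z)$, then $T_{j+1}$ misses $R(\mathbf Z)$, and for $j<r$ it meets $L(\mathbf Z)$ by (F1). Starting from $T_0$, we find that $\{Y\}$ misses $R(\mathbf Z)$, which is false.

So every minimal valid set is some $T_j$ and lies in a hyperedge. It cannot meet both sides of another minimal valid set, so the order is total. By (F2), no minimal valid set lies strictly between $T_j$ and $T_{j+1}$, since $E_j$ would meet both of its sides. The sequence $(T_j)$ therefore moves from $\mathbf Z_0$ to $\mathbf Z_{m+1}$ in steps of at most one, and it passes through every consecutive pair. □

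Write $L_i=L(\mathbf Z_i)$ and $R_i=R(\mathbf Z_i)$.

*Proof of the upper bounds.* First let $\theta=0$. By (2), each of $L_i$ and $R_i$ is independent of all other nodes given $\mathbf Z_i$. Put
$$a_i=\mathbb E[X\mid\mathbf Z_i],\qquad b_i=\mathbb E[Y\mid\mathbf Z_i],\qquad \rho_i=(a_{i-1}-a_i)(Y-b_i).$$
Here $a_0=X$ and $b_{m+1}=Y$. Expanding the products gives
$$\sum_{i=1}^m\rho_i=XY-\sum_{i=0}^m a_ib_{i+1}+\sum_{i=1}^m a_ib_i .$$
By Lemma 4, $XY-\sum_i\rho_i\in\mathcal F$.

For $i\ge2$ we have $a_{i-1}=\mathbb E[X\mid V\setminus L_{i-1}]$, and $\mathbf Z_i$ misses $L_{i-1}$. Hence
$$\mathbb E[a_{i-1}\mid\mathbf Z_i]=a_i,\qquad \mathrm{Var}(a_{i-1}\mid\mathbf Z_i)\le\mathrm{Var}(X\mid\mathbf Z_i). \tag{7}$$
For $i=1$ these statements are trivial.

The first factor of $\rho_i$ is a function of $L_i\cup\mathbf Z_i$, and the second is a function of $R_i\cup\mathbf Z_i$. Both have mean zero given $\mathbf Z_i$. Therefore
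$$\mathbb E[\rho_i\mid V\setminus L_i]=\mathbb E[\rho_i\mid V\setminus R_i]=0.$$
Every hyperedge misses $L_i$ or $R_i$, so $\rho_i$ is orthogonal to $\mathcal F$. For $j>i$, the function $\rho_j$ depends only on $V\setminus L_i$, so it is orthogonal to $\rho_i$. Thus $I^*=\sum_i\mathbb E\rho_i^2$, which is (5). At $\theta=0$, formula (3) reads $I(\mathbf Z_i)=\mathbb E[\mathrm{Var}(X\mid\mathbf Z_i)\mathrm{Var}(Y\mid\mathbf Z_i)]$. So (7) gives (4) in this case.

For general $\theta$, write $Q=wQ_0$, where $Q_0$ is a multiple of a law in $\mathcal M_0$. Since $e^{-|\theta|/4}\le w\le e^{|\theta|/4}$,
$$I^*(Q)\le e^{|\theta|/4}I^*(Q_0)\le e^{|\theta|/4}\sum_iI(\mathbf Z_i;Q_0)\le e^{|\theta|/2}\sum_iI(\mathbf Z_i;Q).$$
If $m=1$, Lemma 4 puts every $f(X,\mathbf Z_1)+g(Y,\mathbf Z_1)$ in $\mathcal F$, so $I^*=I(\mathbf Z_1)$. □

*Proof of the lower bounds.* Take a measure on four variables of the form
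$$q(x,a,b,y)=w\,q_1(x,a)\,q_2(a,b)\,q_3(b,y).$$
Let $i^*$ be its information with nuisance functions of $(X,A)$, $(A,B)$ and $(B,Y)$. Let $i_A$ and $i_B$ be the values of (3) for stratification on $A$ and on $B$.

For $1\le j<m$, define a measure $Q_j$ on $V$ from $q$. Each node of $\mathbf Z_1\cup\dots\cup\mathbf Z_m$ records the index $j$. In addition, it records

- $X$ if it lies in $L_j$;
- $A$ if it lies in $\mathbf Z_j\setminus\mathbf Z_{j+1}$;
- $B$ if it lies in $\mathbf Z_{j+1}\setminus\mathbf Z_j$;
- $Y$ if it lies in $R_{j+1}$.

All remaining nodes except $X$ and $Y$ are constant. When $q_3$ is the indicator of $B=Y$, we also allow $j=m$, with $Y$ itself serving as $B$.

The sum of the $Q_j$ has the form (2). Indeed, equalities within the sets $\mathbf Z_i\cup\mathbf Z_{i+1}$ force a common index $j$, since each $\mathbf Z_i$ is nonempty. Given $j$, they also tie together all copies of $X$, because $\mathbf Z_i$ meets $L_j$ for each $i<j$. The same holds for $Y$, while the copies of $A$ lie in $\mathbf Z_j$ and those of $B$ lie in $\mathbf Z_{j+1}$. The factors $q_1,q_2,q_3$ are placed on the sets with $i=j-1,j,j+1$, and $q_3$ is omitted when $j=m$.

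Under $Q_j$, a hyperedge sees at most $(X,A)$, $(A,B)$ or $(B,Y)$, by (F2). So $I^*(Q_j)\ge i^*$, and by superadditivity these bounds add over $j$. On the other hand, $\mathbf Z_i$ reveals $j$, and it determines $X$ or $Y$ unless $j\in\{i-1,i\}$. Hence the sum has $I(\mathbf Z_i)\le i_A+i_B$.

First take $A$ constant, $B=Y$ and $q=w$, with $j=1,\dots,m$. Then $i^*=i_A>0$ and $i_B=0$, so (6) gives $\pi_\theta\ge m$.

Next let $m\ge2$. By relabeling $Y$ we may assume $\theta\ge0$. Put $\varepsilon=e^{-\theta/2}$ and take the following $q$, with $j=1,\dots,m-1$.

| $(A,B)$ | $xy=00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| $(1,1)$ | $1$ | $\varepsilon$ | $\varepsilon$ | $1$ |
| $(1,0)$ | $t$ | $t\varepsilon$ | $0$ | $0$ |
| $(0,1)$ | $t$ | $0$ | $t\varepsilon$ | $0$ |

It has the required form, with $q_1$ the indicator of $x\le a$ and $q_3$ the indicator of $y\le b$. From (3), $i_A,i_B\le\varepsilon$. For a function $h(ab;xy)$, consider the contrast
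$$h(11;11)-h(11;00)-h(10;10)+h(10;00)-h(01;01)+h(01;00).$$
It vanishes on all nuisance functions and equals 1 on $XY$. By the Cauchy–Schwarz inequality, $i^*\ge\big(2+2/t+2/(t\varepsilon)\big)^{-1}$. Letting $t\to\infty$ in (6) gives $\pi_\theta\ge(m-1)/(4\varepsilon)$. □

### Theorem 2

We construct a law $Q_0\in\mathcal M_0$ with three properties:

- **(P1)** $X$ and $Y$ are independent fair bits.
- **(P2)** Every minimal valid set determines $X$ or $Y$.
- **(P3)** The sign $\sigma$ has mean zero given the nodes of any one hyperedge.

The law will be uniform on the solutions of a system of constraints, each confined to one hyperedge. Such a law lies in $\mathcal M_0$.

Fix a minimal valid $\mathbf Z$. Partition the hyperedges that meet $L(\mathbf Z)$ into *left blocks*, by the transitive closure of sharing a node of $L(\mathbf Z)\setminus\{X\}$. The *interior* of a block is the set of its nodes in $L(\mathbf Z)\setminus\{X\}$, and its *trace* is the set of its nodes in $\mathbf Z$. A nonempty interior is a component of $L(\mathbf Z)\setminus\{X\}$. A block with empty interior is a single hyperedge containing $X$. Define *right blocks* in the same way from $R(\mathbf Z)$ and $Y$.

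**Lemma 5.** *Let $B$ be the nonempty trace of a left block, and give each node of $B$ a bit. There are constraints, each confined to a hyperedge, that have exactly one solution on $L(\mathbf Z)$ for every choice of these bits. In this solution $X$ is the parity of the bits, and every node of $L(\mathbf Z)$ determines $X$. The same holds on the right with $Y$.*

*Proof.* Let every node of $L(\mathbf Z)$ carry a copy of $X$, enforced along the edges of this connected set. If the block has empty interior, it is one hyperedge containing $B\cup\{X\}$, and we impose the parity there.

Otherwise, let each interior node also carry a vector in $\{0,1\}^B$ whose parity equals its copy of $X$. Within each hyperedge of the block, require the vectors to agree with one another and with the bits of the nodes of $B$ present. The hyperedges are linked through interior nodes and cover $B$. Hence every vector equals the actual vector of bits. □

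**Lemma 6.** *Suppose that, for some minimal valid $\mathbf Z$, a left trace lies in no hyperedge meeting $R(\mathbf Z)$, or a right trace lies in no hyperedge meeting $L(\mathbf Z)$. Then a law with (P1)–(P3) exists.*

*Proof.* By symmetry, let $B$ be such a left trace. It is nonempty. Put independent fair bits on $B$ and apply Lemma 5. Let $Y$ be a further independent fair bit, copied throughout $R(\mathbf Z)$. Make all other nodes constant.

Property (P1) is clear. The set $\mathbf Z$ determines $X$, so (F1) gives (P2). A hyperedge that misses $R(\mathbf Z)$ does not depend on the bit $Y$. A hyperedge that meets $R(\mathbf Z)$ misses $L(\mathbf Z)$ and some node of $B$, so it does not depend on that node's bit. Flipping any one bit flips $\sigma$, which gives (P3). □

The next lemma is where acyclicity and the single selection node enter.

**Lemma 7.** *If the hypothesis of Lemma 6 fails, then every minimal valid $\mathbf Z$ is itself both a left trace and a right trace.*

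*Proof.* Every left trace now lies in a right trace, and conversely. Let $B$ be maximal under inclusion among all traces. It is nonempty, and it is the trace of both a left block $\beta$ and a right block $\gamma$.

We claim that the hyperedge of the class of $S$ belongs to $\beta$ or $\gamma$. Suppose not. Consider the families in the classes whose hyperedges belong to $\beta$ or $\gamma$, and let $M$ be their union. Then $S\notin M$.

The block $\gamma$ has a hyperedge containing $Y$ and another node. This holds by connectivity of $R(\mathbf Z)$ if its interior is nonempty, and because $B\ne\emptyset$ otherwise. The family $\{Y\}$ forms a class by itself, so $M$ contains a child of $Y$.

Let $W$ be the last node of $M$ in a topological order of $G$. Then $W\notin\{X,Y,S\}$, so $W$ has a child $W'$ in $D$. There are three cases.

1. $W$ is unobservable. Then the family of $W'$ is in the same class as every other family containing $W$, so $W'\in M$.
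2. $W$ lies in the interior of $\beta$ or $\gamma$. Then the hyperedge of the class of $W'$ contains $W$ and belongs to the same block, so $W'\in M$.
3. $W\in B$. Then $W$ occurs in a family belonging to $\beta$ and in a different family belonging to $\gamma$. It is a parent in at least one of them, so $M$ contains a child of $W$.

Each case contradicts the choice of $W$, which proves the claim.

The hyperedge of $S$ belongs to at most one block, left or right. So there is only one maximal trace. Every node of $\mathbf Z$ lies in some trace, and hence $B=\mathbf Z$. □

**Lemma 8.** *If $G$ is not serial, a law with (P1)–(P3) exists.*

*Proof.* By Lemmas 6 and 7, we may assume that every minimal valid set is its own left and right trace. Take a maximal chain $\mathbf Z_1<\dots<\mathbf Z_r$ of minimal valid sets, and add $\mathbf Z_0=\{X\}$ and $\mathbf Z_{r+1}=\{Y\}$. Since $G$ is not serial, some union $\mathbf Z_i\cup\mathbf Z_{i+1}$ lies in no hyperedge.

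Put $L=L(\mathbf Z_i)$ and $R=R(\mathbf Z_{i+1})$, with $L=\emptyset$ if $i=0$ and $R=\emptyset$ if $i=r$. The sets $L$, $R$ and $\mathbf Z_i\cup\mathbf Z_{i+1}$ are pairwise disjoint.

Give each node of $\mathbf Z_i$ a left bit and each node of $\mathbf Z_{i+1}$ a right bit, all independent and fair. A shared node receives both. Use Lemma 5 on $L$ to make $X$ the parity of the left bits, and on $R$ to make $Y$ the parity of the right bits. If $i=0$, the left bit is $X$ itself, and if $i=r$, the right bit is $Y$ itself. Make all other nodes constant. Property (P1) is clear.

A minimal valid set that meets $L\cup R$ determines $X$ or $Y$. One that misses both lies between $\mathbf Z_i$ and $\mathbf Z_{i+1}$. By maximality of the chain it equals one of them, so it too determines $X$ or $Y$. This gives (P2).

For (P3), it suffices that each hyperedge fails to depend on some bit. A hyperedge meeting $L$ lies in $L\cup\mathbf Z_i$, so it does not depend on the right bit of a node in $\mathbf Z_{i+1}\setminus\mathbf Z_i$. The case of $R$ is symmetric. Any other hyperedge omits a node of $\mathbf Z_i\cup\mathbf Z_{i+1}$ and does not depend on that node's bits. □

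*Proof of Theorem 2.* Take $Q_0$ from Lemma 8 and let $Q\propto wQ_0$. The support is unchanged, so (P2) gives $I(\mathbf Z)=0$ for every valid $\mathbf Z$.

By (P3), $\sigma/w$ is orthogonal to $\mathcal F$ under $Q$. Also $\sigma/w=\sigma\cosh(\theta/4)-\sinh(\theta/4)$. Hence the residual of $XY$ after projection onto $\mathcal F$ is $\sigma/\big(4w\cosh(\theta/4)\big)$. By (P1),
$$\mathbb E_Q[w^{-2}]=\mathbb E_{Q_0}[w^{-1}]\big/\mathbb E_{Q_0}[w]=1.$$
This gives the stated value of $I^*$, and (6) gives $\pi_\theta(G)=\infty$. □

### Theorem 3

*Proof.* At $\theta=0$, the sequence $\mathbf Z_0,\dots,\mathbf Z_{m+1}$ is a Markov chain. Together with Lemma 4, this shows that its possible laws at a general $\theta$ are exactly those proportional to
$$e^{\theta xy}\prod_{i=0}^m\phi_i(\mathbf z_i,\mathbf z_{i+1}). \tag{8}$$

(a) At $\theta=0$, all data sets with tables $N$ are equally likely. Cut each observed record into its $m+1$ pieces $(\mathbf z_i,\mathbf z_{i+1})$. Rejoin the pieces at each $\mathbf Z_i$ by an independent uniform permutation within strata, and put the new records in random order. The number of ways to produce a given data set with tables $N$ is the product of the factorials of all cell counts in $N$. The result is therefore uniform. Following each $X$-value through the permutations is the shuffle.

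(b) We use the Grace–Walsh–Szegő theorem: if a symmetric polynomial has degree at most one in each variable, then its value at any points of an open half-plane equals its value at $(\zeta,\dots,\zeta)$ for some $\zeta$ in that half-plane.

During the shuffle, let $g(u_1,\dots,u_n)$ be the expectation of $\prod u_k$, where the product is over the units currently holding $X=1$. Initially $g$ is a monomial, so it has no zero with all $u_k$ in the open upper half-plane. Shuffling one stratum symmetrizes $g$ in that stratum's variables, and leaves its values unchanged where those variables are equal. By the quoted theorem, with the other variables held fixed, the absence of such zeros is preserved.

At the end, set $u_k=u$ for units with $Y=1$ and $u_k=u'$ for the others. Then $g=(u')^dp(u/u')$, where $d$ is the number of units with $X=1$ and $p$ is the generating polynomial of $T$. The ratio $u/u'$ takes every value outside $(-\infty,0]$, so all zeros of $p$ lie in that interval. By (8), the generating polynomial at a general $\theta$ is proportional to $p(e^\theta t)$. It therefore factors into Bernoulli generating polynomials. The third absolute central moment of a Bernoulli variable is at most its variance, so the Berry–Esseen theorem gives the bound $C/\sqrt v$.

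(c) The positive laws (8) form a full exponential family, with statistic $T$ for $\theta$ and $N$ for the nuisance parameters. In such a family the conditional test is uniformly most powerful unbiased (Lehmann and Romano, 2005, Theorem 4.4.1). The randomized exact stratified test on $\mathbf Z_i$ is one of the competing unbiased tests. □

## References

A. P. Armen and R. J. Evans. Towards characterising Bayesian network models under selection. arXiv:1811.05530, 2018.

E. Bareinboim and J. Pearl. Controlling selection bias in causal inference. In *AISTATS*, pages 100–108, 2012.

M. W. Birch. The detection of partial association, I: the 2×2 case. *Journal of the Royal Statistical Society, Series B*, 26:313–324, 1964.

J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22:521–567, 2009.

R. Carey, M. Maciel Ansanelli, E. Wolfe, and R. J. Evans. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433, 2025.

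E. Y.-J. Chen and J. Pearl. A simple criterion for controlling selection bias. In *AISTATS*, pages 170–177, 2013.

V. Didelez, S. Kreiner, and N. Keiding. Graphical models for inference under outcome-dependent sampling. *Statistical Science*, 25:368–387, 2010.

F. Escalante. Schnittverbände in Graphen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 38:199–220, 1972.

R. J. Evans and V. Didelez. Recovering from selection bias using marginal structure in discrete models. In *UAI Workshop on Advances in Causal Inference*, 2015.

L. Henckel, E. Perković, and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society, Series B*, 84:579–599, 2022.

S. G. Kou and Z. Ying. Asymptotics for a 2×2 table with fixed margins. *Statistica Sinica*, 6:809–829, 1996.

S. L. Lauritzen. Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University, 1999.

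E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

L. D. Robinson and N. P. Jewell. Some surprising results about covariate adjustment in logistic regression models. *International Statistical Review*, 59:227–240, 1991.

A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21, 2020.

J. Runge. Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. In *NeurIPS*, 2021.

E. Smucler, F. Sapienza, and A. Rotnitzky. Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika*, 109:49–65, 2022.

*Uniformly optimal nonparametric adjustment: a complete graphical characterization.* arXiv:2612.33308, 2026.
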